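\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\GS}{\mathrm{GS}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Athom}{\mathcal{A}_{\mathrm{thom}}}
\newcommand{\Amix}{\mathcal{A}_{\mathrm{mix}}}
\newcommand{\Arsd}{\mathcal{A}_{\mathrm{rsd}}}
\newcommand{\Aover}{\mathcal{A}_{\mathrm{over}}}
\newcommand{\Abal}{\mathcal{A}_{\mathrm{bal}}}

\title{The Limits of Truthful Fairness in Matching under Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
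Devic, Kempe, Sharan and Korolova call a lottery over matchings $\phi$-fair if, for
every $k$, each individual's chance of getting one of her top $k$ resources is at least
$\phi$ times her chance under Gale--Shapley with revealed merits. They optimize over
such lotteries, taking the reported rankings at face value. We ask how far this
optimization can go when individuals may lie.

Suppose that there are $m$ resources and $n\ge m$ individuals, and that a lie may
multiply an individual's expected utility by at most $\rho$. We show that a mechanism
which always outputs a Pareto-efficient matching is at best $O(\sqrt{\rho/m})$-fair in
the worst case. Two new mechanisms match this bound. When $n\ge 2m$, there is an
exactly truthful, efficient mechanism that is $\Omega(1/\sqrt m)$-fair. When $n=m$,
the bound is attained up to a constant for all $2\le\rho\le n$, and for each fixed
$\rho>1$; the case $n=m$, $\rho=1$ remains open. We also show that no $\phi$-fair
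mechanism can guarantee more than a $1-\phi+O(\rho/m)$ fraction of the principal's
optimal fair utility. A simple truthful baseline already guarantees $1-\phi$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When jobs or school places are allocated by merit, the merits are rarely known exactly.
\citet{devic}, extending work of \citet{singh} on rankings, proposed a way to be fair in
spite of this. Imagine that the merits were revealed and the Gale--Shapley algorithm
were run. This thought experiment gives each individual a probability of receiving one
of her top $k$ choices, for every $k$, and that probability is her \emph{entitlement}.
A lottery over matchings is \emph{$\phi$-fair} if it honors at least a $\phi$ fraction of
every entitlement.

The easiest way to be $1$-fair is Thompson sampling: draw the merits from their
distribution and run Gale--Shapley. A central finding of \citet{devic} is that one can do
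better. Individuals who disagree about the resources can exchange what they are
entitled to, so many lotteries may be fair even for $\phi=1$, and a linear program
finds the one that is best for the principal.

These gains depend on rankings that the individuals report themselves. Under
Thompson sampling, nobody benefits from a false report. Once entitlements are
exchanged, this is no longer so. Suppose that Ann has high merit for job $A$, which she
does not want, and low merit for job $B$, which she does want. If she pretends to find
$A$ attractive, she becomes entitled to it. A mechanism that looks for exchanges may
then hand her $B$, in a swap with someone in the opposite position.

In its qualitative form, this conflict is well known in school choice: no truthful and
Pareto-efficient mechanism gives everyone her Gale--Shapley match or better
\citep{kesten,apr}. That result concerns $\phi=1$. It leaves open whether a truthful and
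efficient lottery could honor $99\%$ of every entitlement, or whether such a lottery can
do essentially no better than the $\phi=1/n$ obtained by letting the $n$ individuals
choose in random order. The parameter $\phi$ makes this a quantitative question, and
the answer turns out to lie between these extremes.

\paragraph{Contributions.}
Let there be $m$ resources and $n\ge m$ individuals, each of whom ranks all resources.
Call a mechanism \emph{$\rho$-truthful} if a lie can multiply an individual's expected
utility by at most $\rho$. The case $\rho=1$ is ordinary truthfulness. Our impossibility
results are for worst-case instances, and our mechanisms work for every merit
distribution.

\begin{itemize}
\item A $\rho$-truthful mechanism that always outputs a Pareto-efficient matching is at
best $6\sqrt{\rho/m}$-fair (Theorem~\ref{thm:lower}). Thus, it can honor a constant
fraction of the entitlements only if some lie pays off by a factor of $\Omega(m)$. This
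holds even with independent merits, and whichever stable matching defines the
entitlements.

\item For $n\ge 2m$, we give an exactly truthful and efficient mechanism that is
$\Omega(1/\sqrt m)$-fair (Theorem~\ref{thm:over}). The optimal fairness of truthful and
efficient mechanisms is therefore $\Theta(1/\sqrt m)$ for all $n\ge 2m$.

\item For $n=m$, we give an efficient $\rho$-truthful mechanism that is
$\Omega(\sqrt{\rho/n})$-fair for $2\le\rho\le n$, and $\Omega((\rho-1)/\sqrt n)$-fair for
$1<\rho\le2$ (Theorem~\ref{thm:bal}). This is optimal up to a constant whenever $\rho$
is bounded away from $1$. For $n=m$ and $\rho=1$, we only know that the answer lies
between $1/n$ and $6/\sqrt n$.

\item No $\phi$-fair and $\rho$-truthful mechanism guarantees more than a
$1-\phi+2\rho/(m-2)$ fraction of the value of the linear program of \citet{devic}
(Theorem~\ref{thm:utility}). Their baseline, which mixes Thompson sampling with a
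maximum-weight matching, is truthful and guarantees $1-\phi$. For $\rho=o(m)$, its
guarantee is therefore optimal up to $o(1)$.
\end{itemize}

The two mechanisms share one idea. We create about $\sqrt m$ copies of the market (fewer
when $\rho$ is large), and in each complete copy all resources use the same priority
order. A single run of Gale--Shapley gives individuals tickets for resources in these
copies, and one copy is then drawn at random and implemented. The common priority
order makes each copy efficient. The copies together contain enough of the original
merits to protect the entitlements.

\section{Preliminaries}
\label{sec:prelim}

\subsection{The Setting and Fairness}

We use the model of \citet{devic}, including their extension to unequal sides. There is
a set $\X$ of $n$ individuals and a set $\Y$ of $m\le n$ resources. A matching gives
each individual at most one resource, and each resource to at most one individual.
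Individual $x$ has a strict ranking $r_x$ of $\Y$, and prefers every resource to being
unmatched. A \emph{top set} of $r_x$ consists of her first $k$ choices, for some
$k\in[m]$. We call $r=(r_x)_x$ a \emph{profile}.

The merits $V=(v_{x,y})$ are drawn from a public distribution $\Gamma$, under which ties
for a resource have probability $0$. Each resource ranks the individuals by decreasing
merit. A matching is \emph{stable} if no individual prefers to her own outcome a resource
that is unassigned or held by someone of lower merit. We write $\GS(V,r)$ for the stable
matching found by the individual-proposing algorithm of \citet{gs}.

A \emph{mechanism} may depend on $\Gamma$, and maps each reported profile $r$ to a
lottery over matchings. For $S\subseteq\Y$, let $p_x(S;r)$ be the probability that it gives
$x$ a resource in $S$.

\begin{definition}[Fairness]
A mechanism is \emph{$\phi$-fair}, for $\phi\in[0,1]$, if for all $r$, all $x$ and all top sets
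$S$ of $r_x$,
\[
 p_x(S;r)\;\ge\;\phi\cdot\PP_{V\sim\Gamma}\bigl[\GS(V,r)(x)\in S\bigr].
\]
\end{definition}

Our mechanisms begin by drawing one sample $V\sim\Gamma$. To prove that they are
$\phi$-fair, it suffices to show that for each fixed $V$, every individual matched by
$\GS(V,r)$ gets that resource or a better one with probability at least $\phi$.

\subsection{Truthfulness and Efficiency}

\begin{definition}[Truthfulness]
A mechanism is \emph{$\rho$-truthful}, for $\rho\ge1$, if for all $r$, all $x$, all reports
$r'_x$ and all top sets $S$ of $r_x$,
\[
 p_x\bigl(S;(r'_x,r_{-x})\bigr)\;\le\;\rho\cdot p_x(S;r).
\]
It is \emph{truthful} if it is $1$-truthful.
\end{definition}

A utility function that is non-negative, non-increasing in rank, and zero for being
unmatched is a non-negative combination of indicators of top sets. The definition
therefore says exactly that, for every such function, a lie multiplies expected utility by
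at most $\rho$. We use the following theorem of \citet{dubins} and \citet{roth}. In any
one-to-one market with strict preferences, and with sides of any sizes, no individual
can obtain an outcome she prefers from individual-proposing Gale--Shapley by
misreporting her ranking.

A matching is \emph{efficient} if no other matching is at least as good for all individuals
and better for one. A mechanism is efficient if it always outputs a matching that is
efficient for the reported profile.

In a \emph{serial dictatorship}, the individuals take turns picking their favorite remaining
resource. The outcome is efficient. Random serial dictatorship $\Arsd$ \citep{as98} uses
a uniformly random order. It is truthful and efficient, and it is $1/n$-fair because each
individual picks first with probability $1/n$. Thompson sampling $\Athom$ outputs
$\GS(V,r)$ for $V\sim\Gamma$. It is truthful and $1$-fair, but not always efficient.

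\subsection{The Principal's Utility}

The principal receives a public utility $\mu_{x,y}\ge0$ from matching $x$ with $y$, and
these utilities add up. Let $\OPT_\phi(r)$ be the largest expected utility of a lottery that
satisfies the $\phi$-fairness constraints at $r$. This is the value of the linear program of
\citet{devic}. Their baseline $\Amix$ runs $\Athom$ with probability $\phi$, and otherwise
outputs a fixed maximum-weight matching for $\mu$. It is $\phi$-fair and has utility at
least $(1-\phi)\OPT_\phi(r)$. It is also truthful, since the maximum-weight matching does
not depend on the reports.

\section{Discussion and Related Work}
\label{sec:discussion}

\subsection{Measuring Manipulability}

We relax truthfulness by a factor because fairness is relaxed by a factor. Both
definitions compare the same top-$k$ probabilities, one against a lie and the other
against an entitlement. An additive relaxation would mean little here, since the
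guarantees in question are themselves of order $1/\sqrt m$. The parameter $\rho$ is
known as the \emph{incentive ratio}. It was introduced for markets by \citet{chen}, and
studied for random assignment by \citet{wang}.

\subsection{Complete Rankings}

As in \citet{devic}, individuals cannot declare a resource unacceptable. This only
strengthens our impossibility results, since it leaves fewer ways to lie. It is a real
assumption in Theorem~\ref{thm:over}, where we rely on any $m$ individuals being willing
to take all $m$ resources.

\subsection{Related Work}

The closest earlier results show that Gale--Shapley cannot be improved truthfully.
\citet{kesten} proves this for efficient mechanisms. When individuals have outside
options, \citet{apr} prove it without assuming efficiency. \citet{erdil} studies the
question for lotteries, \citet{alva} give a general treatment, and \citet{papai} weakens the
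incentive requirement. \citet{kurino} show that outside options matter, by giving truthful
improvements in their absence. More recently, \citet{aziz} show that no truthful
mechanism is both ex post stable and efficient among ex post stable lotteries.

All of these works require domination or stability in full. We are not aware of an earlier
impossibility result for small $\phi$, or of an earlier truthful and efficient mechanism
whose fairness for general merits is $\omega(1/n)$ when $n=\Theta(m)$. The top trading
cycles mechanism \citep{as03} is truthful and efficient, and has minimal justified envy
in a suitable sense \citep{acprt}. However, it can deterministically give an individual
less than Gale--Shapley does, so it is not $\phi$-fair for any $\phi>0$. \citet{shen} study
efficiency and envy-based fairness when all resources share one uncertain priority order.

Several of our ingredients come from elsewhere. Two individuals who each hold what
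the other wants are the classical source of inefficiency in Gale--Shapley
\citep{roth,ergin}, and our hard instances hide many such individuals in large groups.
Setting aside random participants whose reports determine the rules for the others is the
random sampling method of \citet{goldberg}. Seats with their own priorities are studied
by \citet{kominers}, and mixtures that limit manipulability by \citet{mennle}.
Lemma~\ref{lem:ticket}(b) adapts the optimality argument of \citet{gs} and the
comparative statics of \citet{sotomayor}. The count \eqref{eq:screen} is an instance of the
sampling lemma of \citet{gartner}.

\section{Technical Results}
\label{sec:results}

We prove the two impossibility results in Section~\ref{sec:lower}.
Section~\ref{sec:tickets} develops the tools common to both mechanisms, which are
presented in Sections~\ref{sec:over} and~\ref{sec:bal}. We have not optimized constants.

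\subsection{Limits on Fairness and Utility}
\label{sec:lower}

Both bounds use the same family of markets. Fix integers $g\ge2$ and $N\ge1$ with
$gN\le m-1$. Call $g$ of the resources $y_1,\dots,y_g$ \emph{prizes}, and the others
\emph{ordinary}. Choose disjoint groups $G_1,\dots,G_g$ of $N$ individuals each, and call
the remaining individuals \emph{outsiders}. Let $\Gamma$ be any distribution under which,
with probability $1$:
\begin{itemize}
\item for every resource, all group members have higher merit than all outsiders;
\item for prize $y_i$, the members of $G_i$ have higher merit than everyone else.
\end{itemize}
For example, the merits may be independent and uniform on $[2,3]$, $[1,2]$ or $[0,1]$ as
appropriate. They may also be deterministic.

We call $y_i$ the \emph{own} prize of the members of $G_i$, and
$F_i=\{y_j:j\ne i\}$ their \emph{foreign} prizes. Outsiders report arbitrary fixed rankings.
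A member of $G_i$ reports one of two rankings, with a fixed order inside each block:
\begin{align*}
 \text{default:}\quad & F_i\;\succ\;\text{ordinary resources}\;\succ\;y_i,\\
 \text{claiming:}\quad & F_i\;\succ\;y_i\;\succ\;\text{ordinary resources}.
\end{align*}
We consider profiles with at most one claimant per group. Such a profile is described by
a vector $a$, in which $a_i\in G_i$ is the claimant of group $i$, or $a_i=\bot$ if there is none.

\begin{lemma}
\label{lem:claim}
In each such profile, with probability $1$, every stable matching gives every claimant a
prize.
\end{lemma}
\begin{proof}
Suppose that the claimant $x\in G_i$ gets no prize. By stability, $y_i$ is held by someone
of higher merit, hence by another member $w$ of $G_i$. She reports the default ranking,
so $y_i$ is her last choice. There are at most $m-1$ group members, so some other
resource is unassigned or held by an outsider. Then $w$ and that resource violate
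stability.
\end{proof}

The prizes form a top set of the claiming ranking. Hence, a $\phi$-fair mechanism gives
each claimant a prize with probability at least $\phi$. Similarly, $F_i$ is a top set of the
default ranking. Hence, a $\rho$-truthful mechanism satisfies
\begin{equation}
\label{eq:imitate}
 p_x\bigl(F_i;(x,a_{-i})\bigr)\;\le\;\rho\cdot p_x\bigl(F_i;(\bot,a_{-i})\bigr)
 \qquad\text{for all $i$, all $x\in G_i$ and all $a_{-i}$.}
\end{equation}
A claimant must thus be given either her own prize or a foreign one. Efficiency limits the
first option. Truthfulness limits the second, because any of the $N$ members of a group
could have been its claimant.

\begin{theorem}
\label{thm:lower}
For all $n\ge m$ and $\rho\ge1$, there is a merit distribution, which can be chosen
deterministic or with independent continuous entries, with the following property. If a
mechanism is $\phi$-fair and $\rho$-truthful, and on every profile outputs an inefficient
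matching with probability at most $\eta$, then
\[
 \phi\;\le\;\eta+6\sqrt{\rho/m}.
\]
\end{theorem}
\begin{proof}
Draw the $a_i$ independently, with $\PP[a_i=\bot]=1/2$ and $\PP[a_i=x]=1/(2N)$ for each
$x\in G_i$, and run the mechanism on $a$. Let $K$ be the number of claimants. Let
$K_{\mathrm{own}}$ and $K_{\mathrm{for}}$ be the numbers of claimants who receive their own
prize and a foreign prize, respectively. By fairness,
\[
 \EE[K_{\mathrm{own}}]+\EE[K_{\mathrm{for}}]\;\ge\;\phi\,\EE[K]\;=\;\phi g/2 .
\]

Two claimants who hold their own prizes would both gain by swapping. Thus,
$K_{\mathrm{own}}\le1$ if the matching is efficient, and $K_{\mathrm{own}}\le K$ otherwise.
Conditioning on $a$ and then averaging gives $\EE[K_{\mathrm{own}}]\le1+\eta g/2$.

For the foreign prizes, \eqref{eq:imitate} gives
\[
 \EE[K_{\mathrm{for}}]
 =\sum_{i}\sum_{x\in G_i}\frac1{2N}\,\EE_{a_{-i}}\,p_x\bigl(F_i;(x,a_{-i})\bigr)
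 \;\le\;\frac\rho N\sum_{i}\sum_{x\in G_i}\frac12\,\EE_{a_{-i}}\,p_x\bigl(F_i;(\bot,a_{-i})\bigr).
\]
The last double sum is the expected number of individuals who belong to a group with no
claimant and receive a foreign prize. There are only $g$ prizes, so
$\EE[K_{\mathrm{for}}]\le\rho g/N$. Combining the three estimates,
\begin{equation}
\label{eq:tradeoff}
 \phi\;\le\;\eta+\frac2g+\frac{2\rho}N .
\end{equation}

It remains to choose $g$ and $N$. Let $t=\sqrt{m/\rho}$. The theorem is trivial if $t\le6$.
Otherwise, take $g=\lceil t\rceil\le7t/6$ and $N=\lfloor(m-1)/g\rfloor$. Then
$N\ge m/g-1\ge 6\rho t/7-1\ge\rho t/2$, so \eqref{eq:tradeoff} gives $\phi\le\eta+6/t$.
\end{proof}

With only two prizes, the same market limits the principal's utility. Here, we do not
assume efficiency.

\begin{theorem}
\label{thm:utility}
For all $n\ge m\ge3$, there are a merit distribution and utilities $\mu_{x,y}\in\{0,1\}$ with
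the following property. For every $\phi$-fair and $\rho$-truthful mechanism, there is a
profile $r$ with $\OPT_\phi(r)=2$ on which the mechanism's expected utility is at most
\[
 \Bigl(1-\phi+\frac{2\rho}{m-2}\Bigr)\cdot\OPT_\phi(r).
\]
\end{theorem}
\begin{proof}
Take $g=2$ and $N=\lfloor(m-1)/2\rfloor\ge(m-2)/2$. Let $\mu_{x,y}=1$ if $x$ is a group
member and $y$ is her foreign prize, and $\mu_{x,y}=0$ otherwise. No matching has utility
more than $2$.

Consider a profile in which both groups have a claimant. By Lemma~\ref{lem:claim},
$\Athom$ gives the two prizes to the two claimants. Swap the prizes whenever the
claimants hold their own. This hurts nobody, so the resulting lottery is $1$-fair, and it has
utility $2$. Hence, $\OPT_\phi=2$ on all of these profiles.

Now choose the two claimants independently and uniformly from their groups. For each
$a_2$, we have $\sum_{x\in G_1}p_x(\{y_2\};(\bot,a_2))\le1$. By \eqref{eq:imitate}, the
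claimant $a_1$ therefore receives $y_2$ with probability at most $\rho/N$. By fairness,
she receives $y_1$ with probability at least $\phi-\rho/N$, and in that case $y_1$ yields no
utility. The same holds for $y_2$. The expected utility is thus at most
$2(1-\phi+\rho/N)$, and some profile does no better than this average.
\end{proof}

\subsection{Ticket Markets}
\label{sec:tickets}

A \emph{ticket market} consists of a set of individuals, called its \emph{participants}, and a
set of \emph{seats}. Each seat is labeled with a resource and has a strict priority order
over the individuals. A participant ranks the seats by her ranking of their labels, breaking
ties by a fixed order of the seats. We run individual-proposing Gale--Shapley, and call
the seat that a participant obtains her \emph{ticket}.

A \emph{copy} is a set of $m$ seats, one for each resource, that all have the same priority
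order. Its \emph{holders} are the participants whose tickets lie in it. For a resource $h$,
the \emph{merit copy of $h$} is the copy in which every seat orders the individuals by their
merit $v_{\cdot,h}$ for $h$.

\begin{lemma}
\label{lem:ticket}
Every ticket market has the following properties.
\begin{enumerate}
\item[(a)] If the seats and the participants are fixed, then no participant can obtain a ticket
for a resource she prefers by misreporting her ranking.
\item[(b)] Suppose that for each resource $y$, some seat labeled $y$ either orders the
individuals by $v_{\cdot,y}$ or ends up empty. Then every participant who is matched by
$\GS(V,r)$ gets a ticket for that resource or for one she prefers.
\item[(c)] Suppose that the holders of one copy pick resources from $\Y$, as in a serial
dictatorship, in the priority order of that copy. Then each of them picks the resource on
her ticket.
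\end{enumerate}
\end{lemma}
\begin{proof}
(a) A false ranking of the resources induces a false ranking of the seats. By the theorem
of \citet{dubins} and \citet{roth}, it cannot yield a better seat.

(b) Let $M=\GS(V,r)$, and let $s(y)$ be the seat for $y$ given by the assumption. It
suffices to show that no participant $x$ is ever rejected by $s(M(x))$. Consider the first
such rejection, and let $y=M(x)$. A seat that rejects someone does not end up empty, so
$s(y)$ orders the individuals by $v_{\cdot,y}$. It has therefore received a proposal from
some $w$ with $v_{w,y}>v_{x,y}$. Since $M$ is stable, it matches $w$ with a resource
that she prefers to $y$. So $w$ was rejected by $s(M(w))$ before she proposed to $s(y)$.
This contradicts the choice of the first rejection.

(c) We use induction along the priority order. Suppose that $x$ holds the seat for $y$ and
prefers $y'$ to $y$. By stability, the seat for $y'$ in the same copy is held by someone
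ahead of $x$, who has already picked $y'$. Nobody ahead of $x$ has picked $y$, so $x$
picks it.
\end{proof}

Part (b) is what protects the entitlements. It would suffice to include the merit copy of
every resource, but a ticket would then be redeemed with probability only $1/m$. To use
fewer copies, we must find the few resources that are in high demand. The next lemma
lets us compare demand across different processes.

Let $U$ be an ordered set of individuals. In \emph{$q$-fold picking} on $U$, each of them in
turn picks her favorite among the resources that have been picked fewer than $q$ times,
if there is one. A resource is \emph{exhausted} once it has been picked $q$ times.

\begin{lemma}
\label{lem:pick}
Let $q\ge1$ and $D\subseteq\Y$. For each $y\in D$, let $Z_y\subseteq U$ have at least $q$
members. Suppose that whenever some $w\in Z_y$ prefers $y'$ to $y$, we have $y'\in D$,
and all of $Z_{y'}$ precedes $w$. Then $q$-fold picking on $U$ exhausts every resource in $D$.
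\end{lemma}
\begin{proof}
We show that $y$ is exhausted by the end of the turn of the last member of $Z_y$, by
induction on the position of that member. Let $w\in Z_y$. By the induction hypothesis,
every resource that $w$ prefers to $y$ is exhausted before her turn. So she picks $y$
unless it is already exhausted. There are at least $q$ such individuals $w$.
\end{proof}

For $q=1$, the lemma implies that inserting additional individuals anywhere into a picking
sequence can only enlarge the set of resources picked. To see this, let $D$ be the set
picked in the shorter sequence, and let $Z_y$ consist of the individual who picked $y$ there.

\subsection{Exact Truthfulness When Resources Are Scarce}
\label{sec:over}

When $n>m$, some individuals must go unmatched in any case, so we can use their reports
without giving them a reason to lie. Fix an order of $\X$, which we call the \emph{base
order}, and let $\kappa=\lceil4\sqrt m\rceil$. The mechanism $\Aover$ works as follows.

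\begin{enumerate}
\item Draw $V\sim\Gamma$. Choose a uniformly random set $B$ of $m$ individuals, the
\emph{buffer}. Independently, make each other individual a \emph{screener} with probability
$1/2$, a \emph{pilot} with probability $1/4$, or an \emph{applicant} with probability $1/4$.

\item A pilot or applicant $w$ \emph{passes} if she is matched when Gale--Shapley is run,
with merits $V$ and all resources, on just the screeners and $w$. Let $W$ be the set of
those who pass.

\item Run $\kappa$-fold picking on the pilots in $W$, in the base order. Let $H$ be the set
of exhausted resources.

\item Run a ticket market whose participants are the applicants in $W$. It contains the
merit copy of each $h\in H$, and $4\kappa$ \emph{plain copies} whose priority order is the
base order.

\item Select one of the $4\kappa+|H|$ copies uniformly at random, and give its holders the
resources on their tickets. Let the buffer pick the remaining resources in the base order.
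Everyone else is unmatched.
\end{enumerate}

Step 2 reduces the number of relevant individuals to about $m$. Step 3 finds the resources
for which the plain copies may not suffice.

\begin{theorem}
\label{thm:over}
For all $n>m$ and every merit distribution, $\Aover$ is truthful, efficient and $\phi$-fair with
\[
 \phi=\frac{1-m/n}{176\sqrt m}.
\]
It uses one sample from $\Gamma$ and runs in polynomial time.
\end{theorem}
\begin{proof}
We begin with efficiency. The buffer has $m$ members, so no resource is left after their
turns. By Lemma~\ref{lem:ticket}(c), the outcome is that of a serial dictatorship in which
the selected holders pick first, then the buffer, and then everyone else. It is therefore
efficient.

For truthfulness, condition on Step 1. Screeners and pilots are unmatched whatever they
report. The report of a buffer member has no effect before her turn, so she does best to
report truthfully. Now consider an applicant $x$. Whether she passes does not depend on
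her report. Indeed, if she were unmatched in Step 2 with one ranking and matched with
another, then she could profitably manipulate Gale--Shapley. Whether others pass does not
depend on her report either, and neither does $H$. So she cannot affect the seats or the
participants in Step 4. If she gets a ticket, she receives its resource with probability
$1/(4\kappa+|H|)$, and in every other case she receives nothing. Truthfulness follows from
Lemma~\ref{lem:ticket}(a).

It remains to prove fairness. Fix $V$, the profile $r$, and an individual $x$ who is matched
by $\GS(V,r)$. She is an applicant with probability $(1-m/n)/4$. In that case she passes,
by Lemma~\ref{lem:ticket}(b) applied to the market of Step 2, which has one seat per
resource. We will show that, conditioned on $x$ being an applicant, the following two
events occur together with probability at least $1/2$:
\begin{enumerate}
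\item[(i)] $|W|\le8m$;
\item[(ii)] every resource whose plain seats are all filled belongs to $H$.
\end{enumerate}

To bound the probability of (i), fix a buffer $B$ with $x\notin B$, and let $Q$ be the random
set of screeners. For $w\notin B$, let $I_w$ indicate that $w$ is matched when
Gale--Shapley is run on $Q\cup\{w\}$. This indicator is independent of whether $w\in Q$,
which has probability $1/2$. Hence,
\begin{equation}
\label{eq:screen}
 \EE|W|\;=\;\EE\sum_{w\notin B\cup Q}I_w\;=\;\EE\sum_{w\in Q}I_w\;\le\;m,
\end{equation}
because the last sum counts the individuals matched in one run on $Q$. The set $W$ does
not depend on how the non-screeners are divided into pilots and applicants. Conditioning
on $x$ being an applicant therefore has the same effect on $W$ as conditioning on
$x\notin Q$, which at most doubles the expectation. By Markov's inequality, (i) fails with
conditional probability at most $1/4$.

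For (ii), also fix $Q$, and with it $W$. The members of $W\setminus\{x\}$ are now pilots
independently with probability $1/2$. For the analysis only, run $4\kappa$-fold picking on
all of $W$ in the base order. Call this the \emph{reference process}, and let $H^*$ be the set
of resources it exhausts. It does not depend on who is a pilot.

First, every resource whose plain seats are all filled belongs to $H^*$. Let $D$ be the set of
these resources, and let $Z_y$ consist of the $4\kappa$ holders of the plain seats for $y$.
Suppose that $w\in Z_y$ prefers $y'$ to $y$. By stability, every plain seat for $y'$ is held
by someone who precedes $w$ in the base order. Thus, Lemma~\ref{lem:pick} applies with
$U=W$ and $q=4\kappa$, and gives $D\subseteq H^*$.

Second, $H^*\subseteq H$ with probability at least $3/4$. For $y\in H^*$, let $Z'_y$ consist
of the pilots who pick $y$ in the reference process. At least $4\kappa-1$ individuals other
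than $x$ pick $y$ there, so Hoeffding's inequality gives
\[
 \PP\bigl[|Z'_y|\le\kappa-1\bigr]\;\le\;\exp\Bigl(-\frac{2(\kappa+1/2)^2}{4\kappa-1}\Bigr)
 \;\le\;e^{-\kappa/2}.
\]
Since $me^{-\kappa/2}\le me^{-2\sqrt m}\le1/4$, all of the sets $Z'_y$ have at least $\kappa$
members with probability at least $3/4$. If $w\in Z'_y$ prefers $y'$ to $y$, then the
reference process exhausted $y'$ before her turn. So $y'\in H^*$, and all of $Z'_{y'}$
precedes $w$. When all of the sets are large enough, Lemma~\ref{lem:pick} therefore applies
to the pilots in $W$ with $q=\kappa$, and gives $H^*\subseteq H$. Thus, (ii) fails with
conditional probability at most $1/4$.

Finally, suppose that (i) and (ii) hold. Each $y\in H$ has a seat that orders the individuals
by $v_{\cdot,y}$, namely in its own merit copy. By (ii), each $y\notin H$ has an empty plain
seat. By Lemma~\ref{lem:ticket}(b), the ticket of $x$ is at least as good as her match in
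$\GS(V,r)$. By (i), the number of copies is at most $4\kappa+8m/\kappa\le22\sqrt m$. So
$x$ receives her match in $\GS(V,r)$ or better with probability at least
\[
 \frac{1-m/n}{4}\cdot\frac12\cdot\frac1{22\sqrt m}\;=\;\frac{1-m/n}{176\sqrt m}. \qedhere
\]
\end{proof}

For $n\ge2m$, Theorems~\ref{thm:lower} and~\ref{thm:over} place the optimal fairness of
truthful and efficient mechanisms between $1/(352\sqrt m)$ and $6/\sqrt m$. In particular,
it does not deteriorate as more individuals join the market.

\subsection{Balanced Markets}
\label{sec:bal}

When $n=m$, an efficient mechanism must match everyone. An individual without a winning
ticket then receives a leftover resource, and her report may influence what is left. We will
bound what she can gain in this way by a multiple of what $\Arsd$ gives her, and then mix
with $\Arsd$.

For an integer $1\le L\le n/2$, the mechanism $\Abal(L)$ works as follows.
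\begin{enumerate}
\item Draw $V\sim\Gamma$. Choose a uniformly random sequence of $L$ distinct
\emph{pilots}. Let them tentatively pick resources in turn, and let $H$ be the set of $L$
resources picked.

\item Flip a fair coin for every individual. The \emph{applicants} are the non-pilots whose
coins show heads.

\item Run a ticket market on the applicants. It contains the merit copy of each $h\in H$. It
also contains a \emph{reserve}, which has one seat for each $y\notin H$, ordering the
individuals by $v_{\cdot,y}$.

\item Select one of the $L$ copies or the reserve, each with probability $1/(L+1)$.
\begin{itemize}
\item If a copy is selected, discard the tentative picks. Give the holders of the copy the
resources on their tickets, and let all other individuals pick in uniformly random order.
\item If the reserve is selected, the pilots keep their picks. Match the non-pilots with
$\Y\setminus H$ in a way that is efficient among them, and that gives each holder of a
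reserve seat its resource or a better one.
\end{itemize}
\end{enumerate}
The last matching can be found by extending the reserve tickets to a perfect matching and
then running top trading cycles \citep{scarf}, which is efficient and makes nobody worse off.

\begin{lemma}
\label{lem:bal}
The mechanism $\Abal(L)$ is efficient and $\frac1{4(L+1)}$-fair. Moreover, fix a profile $r$, an
individual $x$ and a top set $S$ of $r_x$. Let $R$ be the probability that $\Arsd$ gives $x$ a
resource in $S$ on profile $r$. Then for every report $r'_x$, the mechanism $\Abal(L)$ satisfies
\[
 p_x\bigl(S;(r'_x,r_{-x})\bigr)\;\le\;p_x(S;r)+\Bigl(2+\frac n{L^2}\Bigr)R .
\]
\end{lemma}
\begin{proof}
If a copy is selected, the outcome is that of a serial dictatorship, by
Lemma~\ref{lem:ticket}(c). If the reserve is selected, then a Pareto improvement cannot
change the resource of the first pilot, hence not that of the second, and so on. It would
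therefore have to improve the matching of the non-pilots, which is impossible. This proves
efficiency.

Every resource $y$ has a seat that orders the individuals by $v_{\cdot,y}$, either in its own
merit copy or in the reserve. By Lemma~\ref{lem:ticket}(b), every applicant gets a ticket at
least as good as her match in $\GS(V,r)$. An individual is an applicant with probability
$(1-L/n)/2\ge1/4$, and her ticket is then selected with probability $1/(L+1)$. This proves
fairness.

We turn to incentives. For $0\le j\le n-1$, let $s_j$ be the probability that some resource in
$S$ remains after a uniformly random sequence of $j$ distinct individuals other than $x$ has
picked from $\Y$. The $s_j$ are non-increasing and do not depend on the report of $x$, and
$R=\frac1n\sum_{j=0}^{n-1}s_j$. Whatever $x$ reports, she receives a resource in $S$ only if
one of the following events occurs.
\begin{itemize}
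\item[$E_1$:] Her ticket is selected, and is for a resource in $S$.
\item[$E_2$:] A copy is selected, she is not one of its holders, and some resource in $S$
remains at her turn.
\item[$E_3$:] The reserve is selected. Either she is a pilot and some resource in $S$ remains
at her turn in Step 1, or she is not a pilot and $S\not\subseteq H$.
\end{itemize}

If $x$ is an applicant, then the seats and the participants do not depend on her report. By
Lemma~\ref{lem:ticket}(a), the probability of $E_1$ is largest when she reports $r_x$. Under
that report, $E_1$ implies that she receives a resource in $S$. So $\PP[E_1]\le p_x(S;r)$ for
every report.

To bound $E_2$, generate the random order in Step 4 from independent uniform times
$t_w\in[0,1]$. Consider the individuals $w\ne x$ whose coins show tails and who have
$t_w<t_x$. They hold no tickets, so under $E_2$ they all pick before $x$, in order of their
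times. The whole allocation is a serial dictatorship. By the remark after
Lemma~\ref{lem:pick}, $E_2$ thus implies that some resource in $S$ would remain if only these
individuals picked. Let $J$ be their number. Given $J=j$, they form a uniformly random
sequence of $j$ individuals other than $x$. Substituting $u=t/2$,
\[
 \PP[J=j]=\int_0^1\binom{n-1}{j}\Bigl(\frac t2\Bigr)^{j}\Bigl(1-\frac t2\Bigr)^{n-1-j}dt
 \;\le\;2\int_0^1\binom{n-1}{j}u^j(1-u)^{n-1-j}\,du\;=\;\frac2n .
\]
Hence, $\PP[E_2]\le\sum_j\PP[J=j]\,s_j\le2R$.

Finally, $s_L$ is at most the average of $s_0,\dots,s_{L-1}$, so
\[
 \PP[E_3]=\frac1{L+1}\Bigl(\frac1n\sum_{j<L}s_j+\Bigl(1-\frac Ln\Bigr)s_L\Bigr)
 \;\le\;\frac1{L(L+1)}\sum_{j<L}s_j\;\le\;\frac n{L^2}\,R .
\]
Adding the three bounds completes the proof.
\end{proof}

\begin{theorem}
\label{thm:bal}
Let $n=m$ and $0<\epsilon\le n$. For every merit distribution, there is an efficient and
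$(1+\epsilon)$-truthful mechanism that is $\phi$-fair with
\[
 \phi=\frac{\min(\epsilon,\sqrt\epsilon)}{48\sqrt n}.
\]
It uses at most one sample from $\Gamma$ and runs in polynomial time.
\end{theorem}
\begin{proof}
For $n<6$, the mechanism $\Arsd$ suffices. For $n\ge6$, let
\[
 L=\Bigl\lceil\sqrt{n/\max(1,\epsilon)}\,\Bigr\rceil\le n/2,
 \qquad \alpha=\min(1,\epsilon)/4 .
\]
Run $\Abal(L)$ with probability $\alpha$, and $\Arsd$ otherwise. This mechanism is efficient.

Fix $r$, $x$ and $S$ as in Lemma~\ref{lem:bal}. A truthful report gives $x$ a resource in $S$
with probability at least $(1-\alpha)R$. Since $\Arsd$ is truthful, a lie adds at most
$\alpha(2+n/L^2)R$ to this probability. The relative gain is therefore at most
\[
 \frac\alpha{1-\alpha}\Bigl(2+\frac n{L^2}\Bigr)
 \;\le\;\frac{\min(1,\epsilon)}3\cdot3\max(1,\epsilon)\;=\;\epsilon .
\]
Because $\epsilon\le n$, we have $L+1\le3\sqrt{n/\max(1,\epsilon)}$. So the fairness is at least
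\[
 \frac\alpha{4(L+1)}\;\ge\;\frac{\min(1,\epsilon)\sqrt{\max(1,\epsilon)}}{48\sqrt n}
 \;=\;\frac{\min(\epsilon,\sqrt\epsilon)}{48\sqrt n}. \qedhere
\]
\end{proof}

For $2\le\rho\le n$, we have $\rho-1\ge\rho/2$. In balanced markets, the optimal fairness of
efficient and $\rho$-truthful mechanisms therefore lies between $\frac1{68}\sqrt{\rho/n}$ and
$6\sqrt{\rho/n}$ throughout this range.

\section{Extensions}
\label{sec:extensions}

\paragraph{Occasional Inefficiency.}
A principal might accept an inefficient matching now and then in return for more fairness.
Our results determine the exchange rate.

\begin{corollary}
Let $n\ge2m$ and $0\le\eta\le1/2$. Among truthful mechanisms that on every profile output an
inefficient matching with probability at most $\eta$, the best fairness that can be guaranteed
for all merit distributions is $\eta+\Theta(1/\sqrt m)$.
\end{corollary}
\begin{proof}
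Theorem~\ref{thm:lower} shows that the fairness is at most $\eta+6/\sqrt m$. Running $\Athom$
with probability $\eta$, and $\Aover$ otherwise, achieves $\eta+(1-\eta)/(352\sqrt m)$.
\end{proof}

\paragraph{More Lenient Entitlements.}
\citet{devic} point out that entitlements could be defined by other stable matchings, such as
the one that is best for the resources. Lemma~\ref{lem:claim} covers every stable matching, so
Theorems~\ref{thm:lower} and~\ref{thm:utility} hold for every such choice. Our mechanisms meet
the entitlements of the individual-optimal stable matching, which are the largest. The tight
bounds above thus do not depend on this modeling decision.

\paragraph{Recovering the Principal's Utility.}
Theorem~\ref{thm:utility} becomes vacuous once $\rho$ is a large multiple of $m$. For $n=m$, this
is the right threshold. Let $\phi<1$ and $\gamma=n/\rho\le1-\phi$. Run $\Arsd$ with probability
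$\gamma$, run $\Athom$ with probability $\gamma\phi/(1-\phi)$, and otherwise use an optimal
$\phi$-fair lottery. The last two parts together make this mechanism $\phi$-fair. It is
$\rho$-truthful because a truthful individual gets her first choice with probability at least
$\gamma/n=1/\rho$. Its utility is at least $\bigl(1-\frac{n}{\rho(1-\phi)}\bigr)\OPT_\phi(r)$. So for
$n=m$ and fixed $\phi\in(0,1)$, the best approximation ratio is $1-\phi+o(1)$ when $\rho=o(n)$,
and $1-o(1)$ when $\rho=\omega(n)$.

\section{Future Work}
\label{sec:future}

The main case that we have not settled is exact truthfulness in balanced markets, where the
optimal fairness lies between $1/n$ and $6/\sqrt n$. Theorem~\ref{thm:bal} shows that an
impossibility result of order $o(1/\sqrt n)$ would have to fail for every fixed $\rho>1$.
Theorem~\ref{thm:over} shows that it would also have to fail when there are twice as many
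individuals as resources.

In our hard instances, individuals have high merit for exactly the prize that they like least.
It would be useful to know which conditions on merits and rankings allow constant fairness
together with truthfulness and efficiency. At one extreme, if all resources order the individuals
in the same way, then Thompson sampling is a serial dictatorship, and it has all three properties
with $\phi=1$.

\end{document}
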